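# Optimal Aggregate Suppression by Document Hiding over Random Regular Corpora

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search engine can conceal the size of its corpus, up to a factor γ, by withholding documents from query answers. Zhang, Zhang and Das (SIGMOD 2012) gave such a defense for corpora of size between n and γn. Its guarantee covers on the order of √n queries from a restricted class of adversaries, with recall 1/γ when no query overflows.

We determine how far this can be improved for single-keyword search over random regular corpora with a fixed number d of keywords per document. Suppose that no query overflows and that documents must always remain retrievable. For each integer $1\le j\le d/\gamma$, against arbitrary adversaries with $n^{1-1/j}\ll c\ll n^{1-1/(j+1)}$ queries, the best recall compatible with vanishing leakage is asymptotically

$$1-\Big(1-\frac1\gamma\Big)\frac{d-1}{d-j}.$$

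Past the last of these ranges, no such defense exists. The impossibility holds on every regular corpus, even for defenses with unlimited memory. We also find the exact tradeoff when leakage and unreachable documents are allowed. Finally, we treat overflowing queries with hidden independent scores and page size $\log n\ll k\le n^{o(1)}$.

**Keywords:** aggregate suppression, search engine, document hiding, lower bounds

## 1. INTRODUCTION

**Aggregate Suppression:** A keyword-search interface lets outsiders estimate aggregates of the corpus behind it, such as its size [1, 4, 12]. Zhang, Zhang and Das [13] asked how the owner can prevent this while only omitting matching documents from answers. Their central example is a corpus of γn documents that must look like a random n-document sample of itself.

Deleting everything outside such a sample achieves this perfectly. They reject that solution because no query could ever find the deleted documents. Their algorithm AS-SIMPLE hides documents at run time instead. Their Theorem 4.1 guarantees protection for $\sqrt{n/(d_{\max}k)}$ queries from a class of sampling adversaries, where k is the page size and $d_{\max}$ bounds the number of queries that return a document. Their Theorem 4.2 guarantees recall 1/γ when no query overflows. They leave open whether a reasonable attack exists outside their adversary classes, and how one could be resisted.

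**Technical Challenge:** A lower bound must hold against a defender that remembers every query and changes its behavior as soon as a document is seen. This is how AS-SIMPLE misleads estimators that first retrieve a document and then probe it. A matching defense must withstand an adversary that reads the returned documents and notices which earlier answers omitted them.

**Outline of Technical Results:** We study corpora in which each document has d keywords and all keywords match equally many documents. Our attack works on every such corpus. Our defense is proved secure when the corpus is random and unknown to the adversary.

Without overflow, the best recall of a defense that keeps all documents reachable is a staircase in the adversary's budget. For γ = 2 and d = 100, some of its steps are as follows.

| Budget, up to | $o(n^{1/2})$ | $o(n^{2/3})$ | $o(n^{3/4})$ | $o(n^{9/10})$ | $o(n^{50/51})$ |
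|---|---|---|---|---|---|
| Best recall | 0.500 | 0.495 | 0.490 | 0.456 | 0.010 |

The pair (√n, 1/γ) of [13] is the first corner of the staircase. Against unrestricted adversaries, neither number can be improved while the other is kept. However, a small loss of recall raises the exponent substantially. Our attack lies outside the adversary classes of [13], so we make no optimality claim for those narrower classes.

**Summary of Contributions:**

- We give a non-adaptive attack, MULTI-EST, that limits every document-hiding defense on every regular corpus (Theorem 4.1). It needs no advance knowledge of any document.
- We give a defense, AS-KEY, that meets this limit on random regular corpora without overflow (Theorems 3.1 and 5.2). In this model, the two algorithms answer both parts of the open problem of [13].
- In the same model, we determine up to constants how many documents must become unreachable to stay on a step beyond its budget (Theorem 5.3).
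- For hidden independent scores and $\log n\ll k\le n^{o(1)}$, we determine exactly how much overflow helps when leakage must vanish and the original coverage must be kept (Theorem 6.1).

Sections 2 and 3 give the model and the main theorem. Sections 4 and 5 present the attack and the defense, and Section 6 treats overflow. Section 7 reviews related work, and Section 8 concludes.

## 2. PRELIMINARIES

### 2.1 System Model

Fix an integer d ≥ 2 and a number γ > 1. Let N = γn and let n → ∞, with N an integer multiple of the parameter K below. We write a ≪ b for a = o(b).

**Corpus:** The admissible queries form a set Ω of L = dN/K keywords. A *regular universe* U consists of N labeled documents. Each document x matches a set M(x) of exactly d keywords, and each keyword matches exactly K documents. For n ≤ m ≤ N, the corpus $U_m$ is a uniformly random m-subset of U. The size m is secret, and all other parameters are public.

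In the *random regular universe*, Ω is split into d fields of N/K keywords. Independently in each field, every document is assigned one keyword, uniformly subject to each keyword receiving K documents. The adversary knows this distribution but not its outcome.

**Search Engine:** The true answer Res(q) consists of the k best-scoring matches of q in the corpus, or all matches if there are fewer. Put

$$t=\min(1,k/K).$$

On $U_N=U$, each true answer has tK documents. If K ≤ k, no query overflows.

**Defense:** A defense is any randomized algorithm that knows its corpus and answers each query with an unordered set of at most k matching documents of that corpus. A returned document reveals its label and M(x). As in [13], a repeated query receives its earlier answer. Time and memory are unrestricted.

### 2.2 Existing Defenses

We need two facts about the algorithms of [13]. First, suppose K ≤ γk and K/γ is an integer. On the largest corpus of the protected range (μ = γ in their Section 4.2), AS-SIMPLE answers each query with its K/γ best matches, regardless of history.

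Second, with its default cover ratio of 100%, their refinement AS-ARBI departs from AS-SIMPLE only when every match of the query has already been returned. On that corpus, the two algorithms therefore disclose the same set of documents on every query sequence.

## 3. PROBLEM DEFINITION

### 3.1 Objective of Aggregate Suppression

We formalize the two-corpora objective of [13] directly. A *transcript* is a sequence of queries and their answers.

**Definition 1.** The *advantage* against a defense at budget c is the largest total variation distance between the transcripts on $U_m$ and $U_{m'}$. The maximum is over m, m′ ∈ [n, N] and all adaptive adversaries that issue at most c queries.

### 3.2 Objective of Utility Preservation

The first measure is that of [13], taken in expectation.

**Definition 2.** The *recall* on $U_m$ is the minimum, over fixed sequences $q_1,\dots,q_h$ with 1 ≤ h ≤ c, of

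$$\mathbb E\Big[\frac1h\sum_{i=1}^h\frac{|\mathrm{Res}(q_i)\cap \mathrm{Ans}(q_i)|}{|\mathrm{Res}(q_i)|}\Big].$$

Here Ans is the defended answer and 0/0 = 1. The expectation is over the corpus, the scores and the defense's coins.

The second measure expresses their objection to deletion. With the corpus, scores and coins fixed, call x *recallable after* a query sequence w if some query issued next would return x. A document that has been returned stays recallable, since the same query can be repeated.

**Definition 3.** For a fixed corpus, let $\beta_x=\inf_w\Pr[x\text{ is recallable after }w]$, where the probability is over scores and coins. The *coverage* on $U_m$ is $\mathbb E\big[\frac1m\sum_{x\in U_m}\beta_x\big]$.

Coverage 1 means that no document ever becomes unreachable. Without overflow, deletion has coverage 1/γ on $U_N$. Section 5.4 considers a weaker requirement that concerns only random workloads.

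### 3.3 Problem Statement and Main Theorem

Call (ρ, β, δ) *achievable at budget* c = c(n) if, on the random regular universe, there are defenses with recall at least ρ − o(1) and coverage at least β − o(1) for all m, and with advantage at most δ + o(1).

**Theorem 3.1.** *Let K ≤ k be fixed, let 1 ≤ j ≤ d, and let $n^{1-1/j}\ll c\ll n^{1-1/(j+1)}$. For 0 ≤ ρ ≤ β ≤ 1 and 0 ≤ δ ≤ 1, the triple (ρ, β, δ) is achievable if and only if*

$$\frac{d-j}{d-1}\,\rho+\frac{j-1}{d-1}\,\beta\le\delta+\frac{1-\delta}{\gamma}
\qquad\text{and}\qquad
\beta\le\delta+(1-\delta)\frac{d}{j\gamma}.$$

For β = 1 and δ = 0, these conditions become j ≤ d/γ and

$$\rho\le\rho_j:=1-\Big(1-\frac1\gamma\Big)\frac{d-1}{d-j}.$$

Necessity is proved in Section 4.3 and sufficiency in Section 5.3.

## 4. MULTI-EST

### 4.1 Basic Idea of MULTI-EST

Consider random queries to the large corpus, with no overflow and coverage 1. The first query to match a document returns it with probability about ρ or more. If the document is still hidden after i − 1 matches, one of its d − i + 1 remaining keywords must return it. The defender cannot know which keyword comes next. Hence the document stays hidden through j matches with probability at most about

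$$(1-\rho)\prod_{i=2}^j\frac{d-i}{d-i+1}=(1-\rho)\frac{d-j}{d-1}.$$

If this is below 1 − 1/γ, the large corpus discloses more documents with j matches than the small corpus contains. The adversary can count these documents by reading them.

### 4.2 Algorithm MULTI-EST

Put τ = c/(2L) and $p=\Pr[\mathrm{Bin}(d,\tau)\ge j]$.

> **Algorithm 1: MULTI-EST of order j**
> 1. Give each keyword an independent uniform timestamp in [0, 1].
> 2. Issue the keywords with timestamp at most τ in timestamp order, stopping after c queries.
> 3. Let Z be the number of distinct returned documents that match at least j issued keywords, whether or not those keywords returned them.
> 4. Output $\hat m=Z/p$.

### 4.3 Performance Analysis

**Theorem 4.1.** *Let 1 ≤ j ≤ d, $c\gg n^{1-1/j}$ and cK ≪ n, with t fixed. Take any regular universe, fixed or random, and any scores. Suppose a defense has advantage at most δ + o(1), where 0 ≤ δ ≤ 1. Suppose that on $U_N$ it has recall at least ρ − o(1) and coverage at least β − o(1). Then*

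$$\frac{d-j}{d-1}\,t\rho+\frac{j-1}{d-1}\,\beta\le\delta+\frac{1-\delta}{\gamma},\tag{1}$$

$$\beta\le\delta+(1-\delta)\frac{d}{j\gamma}.\tag{2}$$

The assumptions give c → ∞, τ → 0, $p=\Theta(\tau^j)$ and Np/K → ∞.

Say that an *overrun* occurs if more than c timestamps are at most τ. By Chebyshev's inequality this has probability o(1), even conditioned on the values of any d timestamps. We therefore analyze the run without the stopping rule. Call a random variable *negligible* if its $L^2$ norm is o(1).

**Lemma 4.2.** *Fix the corpus. Let $Y_x$ be random variables, one per document, with $\mathbb EY_x^2\le p$. Suppose $\mathbb E\,Y_xY_y=0$ whenever $M(x)\cap M(y)=\emptyset$. Then $\sum_xY_x/(Np)$ is negligible, uniformly in the corpus.*

*Proof.* Each document shares a keyword with at most d(K − 1) others. Greedy coloring thus splits the corpus into at most dK classes, within each of which the sets M(x) are disjoint. The sum over a class C has norm at most $\sqrt{|C|p}$. By the triangle and Cauchy–Schwarz inequalities, the whole sum has norm at most $\sqrt{dKNp}=o(Np)$. ∎

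Let G be the set of corpus documents that match at least j issued keywords. Applying the lemma to $Y_x=\mathbf 1_{x\in G}-p$ gives, on $U_m$,

$$\frac{\hat m}{N}\le\frac{|G|}{Np}=\frac mN+\text{negligible}.\tag{3}$$

Now consider $U_N$. The *i-th match* of x is the keyword of M(x) with the i-th smallest timestamp. For x ∈ G and 1 ≤ i ≤ j, define two indicators:

- $e_i(x)=1$ if one of the first i matches of x returns it;
- $\ell_i(x)=1$ if x is recallable just before its i-th match.

Both are zero for x ∉ G, and $e_0=0$. Put

$$X_i=\frac1{Np}\sum_xe_i(x),\qquad R_i=\frac1{Np}\sum_x\ell_i(x).$$

By (3), each of these is at most 1 plus a negligible term. Also $\hat m/N\ge X_j$.

**Lemma 4.3.** *For 1 ≤ i ≤ j, there is a negligible $\xi_i$ such that*

$$X_i\ge\frac{d-i}{d-i+1}X_{i-1}+\frac1{d-i+1}R_i+\xi_i.$$

*Proof.* Fix the corpus, the scores and the defense's coins. For x ∈ G, let v(x) count the unissued keywords that would return x if issued in place of its i-th match. Define

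$$Y_x=e_i(x)-e_{i-1}(x)-\frac{(1-e_{i-1}(x))\,v(x)}{d-i+1},$$

and put $Y_x=0$ for x ∉ G. Then $|Y_x|\le\mathbf 1_{x\in G}$.

Condition on the timestamps outside M(x), the unordered set of timestamps of M(x), and the identities of the first i − 1 matches of x. This determines whether x ∈ G and the whole run before the i-th match. That match is uniform among the remaining d − i + 1 keywords, so $Y_x$ has conditional mean zero.

Suppose M(y) is disjoint from M(x). The conditioning determines whether the i-th match of y precedes that of x, and if it does, it also determines $Y_y$. That event therefore contributes zero to $\mathbb E\,Y_xY_y$. By symmetry, so does its complement. Lemma 4.2 shows that $\xi_i=\sum_xY_x/(Np)$ is negligible.

If x has not been returned, repeating an old query cannot return it. So if it is recallable, then v(x) ≥ 1. Hence

$$(1-e_{i-1}(x))\,v(x)\ge\ell_i(x)-e_{i-1}(x).$$

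Substituting this into the definition of $Y_x$ and summing proves the lemma. ∎

**Lemma 4.4.** *$\mathbb ER_i\ge\beta-o(1)$ for each i, and $\mathbb EX_1\ge t\rho-o(1)$.*

*Proof.* Given the corpus and the timestamps, the queries preceding the i-th match of x form a fixed sequence. Thus $\mathbb E[\ell_i(x)\mid U]\ge p\beta_x$, which gives the first claim.

For u ≤ τ, let H(u) be the expected number of documents returned at their first match by time u. The expected number of queries by time u is Lu, of which overruns contribute o(Lτ). Definition 2 then shows that the expected total size of their answers is at least

$$\rho tKLu-o(KL\tau)=t\rho\,dNu-o(N\tau).$$

Matches other than first matches number at most $N\binom d2\tau^2=o(N\tau)$ in expectation. Therefore, uniformly in u,

$$H(u)\ge t\rho\,dNu-o(N\tau).\tag{4}$$

Suppose the first match of x occurs at time z ≤ τ. Given the run up to and including that match, the other d − 1 timestamps of x are independent and uniform on (z, 1]. So x ∈ G with conditional probability

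$$g(z)=\Pr\Big[\mathrm{Bin}\Big(d-1,\frac{\tau-z}{1-z}\Big)\ge j-1\Big].$$

The function g is continuous and non-increasing on [0, τ]. Hence g(z) = ν([z, τ]) for a nonnegative measure ν of total mass $g(0)=O(\tau^{j-1})$. By Fubini's theorem,

$$\mathbb E\sum_xe_1(x)=\int g\,\mathrm dH=\int H(u)\,\nu(\mathrm du),$$

$$p=\int_0^\tau g(z)\,d\,(1-z)^{d-1}\,\mathrm dz\le d\int u\,\nu(\mathrm du).$$

Together with (4), these give $\mathbb E\sum_xe_1(x)\ge t\rho Np-o(N\tau^j)=(t\rho-o(1))Np$. ∎

*Proof of Theorem 4.1.* Iterate Lemma 4.3 from i = j down to i = 2, and separately down to i = 1. The coefficients telescope. Up to negligible terms, we obtain

$$\frac{\hat m}N\ge V:=\frac{d-j}{d-1}X_1+\frac{j-1}{d-1}R',
\qquad
\frac{\hat m}N\ge\frac jd\,R'',\tag{5}$$

where R′ and R″ are fixed convex combinations of the $R_i$.

Fix θ with 1/γ < θ < 1. By (3), the event $\hat m>\theta N$ has probability o(1) on $U_n$. It therefore has probability at most δ + o(1) on $U_N$.

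Up to negligible terms, V and R″ are always at most 1. Outside this event, (5) bounds them by θ and min(1, dθ/j), respectively. Thus

$$\mathbb EV\le\delta+(1-\delta)\theta+o(1),\qquad
\mathbb ER''\le\delta+(1-\delta)\min(1,d\theta/j)+o(1).$$

Apply Lemma 4.4, let n → ∞, and then let θ decrease to 1/γ. ∎

### 4.4 Case Study Against AS-SIMPLE and AS-ARBI

**Corollary 4.5.** *Let K ≤ γk be fixed, with K/γ an integer, and fix a regular universe and its scores. Suppose the answers of AS-SIMPLE on $U_N$ together contain at least βN documents, for a constant β > 1/γ. If √n ≪ c ≪ n, then MULTI-EST of order 2 distinguishes $U_n$ from $U_N$ with advantage 1 − o(1). The same holds against AS-ARBI with cover ratio 100%.*

The hypothesis on β says that AS-SIMPLE keeps more documents reachable than deletion does.

*Proof.* By Section 2.2, tρ = 1/γ on $U_N$, and whether x is counted in Z depends only on the timestamps of M(x). Lemma 4.2 shows that $\hat m/N$ differs negligibly from its mean. By (5) and Lemma 4.4, this mean is at least

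$$\frac1\gamma+\frac{\beta-1/\gamma}{d-1}-o(1).$$

AS-ARBI yields the same Z on $U_N$. On $U_n$, (3) applies to every defense. A threshold between the two values separates the corpora. ∎

## 5. AS-KEY

### 5.1 Basic Idea of AS-KEY

Lemma 4.3 is tight when each hidden but reachable document has exactly one keyword that returns it. We therefore give such a document one secret *key* among its keywords.

A corpus with a fraction 1/λ of the documents imitates the large corpus by releasing each document with λ times the probability. AS-SIMPLE uses this idea at a document's first appearance. AS-KEY applies it to each of the first j matches. The imitation then fails only if a document remains unseen through j matches and is matched again.

### 5.2 Algorithm AS-KEY

The parameters are j ∈ {1, …, d} and numbers φ and β. Put $f_0=0$ and

$$f_i=\frac{d-i}{d-1}\,\varphi+\frac{i-1}{d-1}\,\beta\qquad(1\le i\le j).$$

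The parameters are *admissible* if β/d ≤ φ ≤ β ≤ 1 and $f_j\le1/\gamma$. On a corpus of size m, put λ = N/m. Admissibility gives $\lambda\varphi=\lambda f_1\le\dots\le\lambda f_j\le1$.

**Keys:** Each document independently draws a set B(x) ⊆ M(x) and, if that set is nonempty, a key κ(x) ∈ B(x). Their joint law must be invariant under permutations of M(x), and must satisfy

$$\mathbb E|B(x)|=\lambda\varphi d,\qquad b:=\Pr[B(x)\ne\emptyset]\in[\beta,\lambda\beta].\tag{6}$$

Without overflow, we use the following law. With probability b = min(1, λβ), choose a uniform key and add each other keyword to B(x) independently with probability σ. Otherwise leave B(x) empty. Since b/d ≤ λφ ≤ b, some σ ∈ [0, 1] satisfies (6).

**Release Probabilities:** For i = 2, …, j, define recursively

$$a_i=\frac{b-\lambda\varphi}{d-1}\prod_{l=2}^{i-1}(1-\pi_l),\qquad
\pi_i=\frac{\lambda(f_i-f_{i-1})-a_i}{1-\lambda f_{i-1}-a_i},$$

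with $\pi_i=0$ if the denominator vanishes. The numerator is nonnegative because b ≤ λβ. It is at most the denominator because $\lambda f_i\le1$. Hence $\pi_i\in[0,1]$.

> **Algorithm 2: AS-KEY, on receiving q**
> 1. If q was issued before, repeat its answer.
> 2. For each unreleased document x that matches q, let i be the number of distinct issued keywords that match x, including q. Release x if any of the following holds:
>    - q = κ(x);
>    - i = 1 and q ∈ B(x);
>    - 2 ≤ i ≤ j and an independent coin of bias $\pi_i$ comes up heads.
> 3. Return all released documents that match q.

When K ≤ k, these answers fit on the page. Section 6 uses the algorithm as a subroutine with K > k, so the next two results allow any K.

### 5.3 Performance Analysis

Let J(x) be the index of the match at which x is released, or ∞ if there is none.

**Lemma 5.1.** *For every fixed order of M(x), $\Pr[J(x)\le i]=\lambda f_i$ for 1 ≤ i ≤ j.*

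*Proof.* The case i = 1 follows from (6) and symmetry. With probability b − λφ, the document has a key but is not released at its first match. In that case the key is uniform among the other d − 1 keywords.

So $a_i$ is the probability that x survives i − 1 matches and its i-th match is its key. By induction,

$$\Pr[J(x)=i]=a_i+\pi_i(1-\lambda f_{i-1}-a_i)=\lambda(f_i-f_{i-1}).\qquad∎$$

We compare AS-KEY with a *reference experiment* that does not depend on m. In it, every x ∈ U independently draws J(x) ∈ {1, …, j, ∞} with $\Pr[J(x)\le i]=f_i$. The document is released at match J(x), and answers follow steps 1 and 3.

**Theorem 5.2.** *On the random regular universe, take admissible parameters and any key law as in (6). For every m and every adversary with c queries, the transcript of AS-KEY is within total variation distance*

$$\varepsilon_0=\frac{4cK}N+\frac{(cK)^{j+1}}{(N-n)^j}+e^{-(N-n)/8}$$

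*of the reference transcript. In particular, the advantage is at most $2\varepsilon_0$.*

*Proof.* We may assume that the adversary is deterministic and that cK ≤ N.

*Step 1: independent sampling.* Draw the defense's coins for all documents of U in advance. The run needs to know whether a document is in $U_m$ only when it is first matched. It thus makes at most cK membership tests, whose outcomes are draws without replacement from an urn with m marked balls among N.

Diaconis and Freedman [6, Theorem 4] show that h draws with and without replacement from a two-color urn of N balls differ by at most 4h/N in total variation. At a cost of 4cK/N, we may therefore include each document independently with probability 1/λ, keeping the parameters of the defense unchanged.

*Step 2: exact agreement.* Fix U and a transcript consistent with the adversary's strategy and with steps 1 and 3 of Algorithm 2. Let $i_x$ count the matches of x up to and including its first return, or all its matches if it is never returned. Call the pair (U, transcript) *short* if every $i_x\le j$.

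The transcript occurs exactly when each document behaves as recorded along the recorded query sequence. These events are independent across documents. By Lemma 5.1, for a short pair the probability of the transcript given U is

$$\prod_{x\text{ returned}}(f_{i_x}-f_{i_x-1})\prod_{x\text{ not returned}}(1-f_{i_x}).\tag{7}$$

The reference experiment gives the same product. The two joint laws therefore agree on all short pairs. Their distance is at most the probability that the reference pair is not short.

*Step 3: pairs that are not short.* In the reference experiment, such a pair requires a document with J(x) = ∞ to match j + 1 issued keywords. Let D be the number of documents with J(x) = ∞. It is binomial with mean at least N − n, so a Chernoff bound gives D ≥ (N − n)/2 except with probability $e^{-(N-n)/8}$.

Condition on all J(x) and on the keywords of the documents with finite J(x). This determines the entire transcript. Say it has $c_r$ distinct queries in field r.

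Under this conditioning the fields are independent, and the other D documents are exchangeable within each field. Each of them therefore matches an issued keyword of field r with probability at most $c_rK/D$. When D ≥ (N − n)/2, a union bound over documents and sets of fields gives a failure probability of at most

$$D\sum_{|I|=j+1}\ \prod_{r\in I}\frac{c_rK}D\le\frac{(cK)^{j+1}}{(j+1)!\,D^j}\le\frac{(cK)^{j+1}}{(N-n)^j},$$

using $2^j\le(j+1)!$. ∎

**Utility:** Let K ≤ k. For every corpus and every fixed query sequence, a document released at its first match appears in all answers that it matches. This has probability λφ, so recall is at least φ. Every returned document belongs to the true answer. A document with a key is returned by that key after any history, so coverage is at least b ≥ β.

*Proof of Theorem 3.1.* Necessity is Theorem 4.1 with t = 1.

For sufficiency, the undefended engine handles δ = 1. For δ < 1, put

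$$\beta'=\max\Big(0,\frac{\beta-\delta}{1-\delta}\Big),\qquad
\varphi=\max\Big(\frac{\beta'}d,\frac{\rho-\delta}{1-\delta}\Big).$$

Then β′/d ≤ φ ≤ β′ ≤ 1. If φ = β′/d, then $f_j=j\beta'/d\le1/\gamma$ by the second condition of the theorem. Otherwise $f_j\le1/\gamma$ by the first. So (j, φ, β′) is admissible.

Toss one coin at setup. With probability δ hide nothing, and otherwise run AS-KEY with these parameters. Recall is at least δ + (1 − δ)φ ≥ ρ, and coverage is at least δ + (1 − δ)β′ ≥ β. The advantage is at most $\delta+2\varepsilon_0$, and $\varepsilon_0=o(1)$ because $c\ll n^{j/(j+1)}$. ∎

### 5.4 The Cost of Exceeding the Budget

An owner might accept losing some documents, provided few are lost on a typical workload. Define the *loss* Δ as the maximum, over h ≤ c, of the expected number of documents of $U_N$ that are not recallable after h distinct uniformly random queries.

**Theorem 5.3.** *Take the random regular universe with K ≤ k fixed. Let 1 ≤ j ≤ d/γ and $n^{j/(j+1)}\ll c\ll n$. Every defense with recall at least $\rho_j-o(1)$ and advantage o(1) has $\Delta=\Omega(c^j/n^{j-1})$. Some such defense has $\Delta=O(c^j/n^{j-1})$.*

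In particular, keeping recall 1/γ beyond √n queries costs Θ(c) unreachable documents.

*Proof.* Since γ > 1, we have j + 1 ≤ d. Run MULTI-EST of order j + 1, so that $Np=\Theta(n\tau^{j+1})$.

A document that is not recallable after h < c queries matches the next query with probability at most d/(L − c). Overruns contribute o(Np) to $\mathbb E|G|$. Hence, for each i,

$$\mathbb E\sum_{x\in G}(1-\ell_i(x))\le\frac{c\,d\,\Delta}{L-c}+o(Np)=O(\tau\Delta)+o(Np).$$

Suppose $\Delta=o(n\tau^j)$ along a subsequence. Then $\mathbb ER_i\ge1-o(1)$ along it. The proof of Theorem 4.1 uses coverage only through this expectation, so (1) holds at order j + 1 with β = 1 and δ = 0. It reads

$$1-\Big(1-\frac1\gamma\Big)\frac{d-j-1}{d-j}\le\frac1\gamma,$$

which is false. Since $n\tau^j=\Theta(c^j/n^{j-1})$, this proves the lower bound.

For the upper bound, run AS-KEY with β = 1 and $\varphi=\rho_j$, but never release a document after its j-th match. These parameters are admissible because j ≤ d/γ, and recall is still at least φ.

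Formula (7) now holds for all transcripts, with $f_i=f_j$ for i > j. Only Step 1 contributes to the advantage, which is at most 8cK/N. A document with fewer than j matches is recallable through its key, so $\Delta\le N\binom dj(c/L)^j$. ∎

## 6. AS-KEY WITH OVERFLOW

Zhang, Zhang and Das observe that overflowing queries make suppression cheaper. We now quantify this effect. Assume that every matching query–document pair has an independent uniform score in [0, 1], hidden from users, with lower scores ranked first. The undefended engine then has coverage

$$\beta_0=1-(1-t)^d$$

on $U_N$.

**Theorem 6.1.** *Assume these scores, with t = k/K ∈ (0, 1) fixed and $\log n\ll k\le n^{o(1)}$. Let 1 ≤ j ≤ d and $c=\lceil n^\alpha\rceil$, where 1 − 1/j < α < 1 − 1/(j + 1). For ρ ∈ [0, 1], the triple $(\rho,\beta_0,0)$ is achievable if and only if*

$$\frac{d-j}{d-1}\,t\rho+\frac{j-1}{d-1}\,\beta_0\le\frac1\gamma
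\qquad\text{and}\qquad
\beta_0\le\frac d{j\gamma}.$$

At K = γk, the threshold that appears in Theorem 4.2 of [13], recall 1 − o(1) at coverage $\beta_0$ is thus possible for α < 1/2 and impossible for α > 1/2. Sufficiently heavy overflow moves this limit to higher steps.

*Proof.* Necessity is Theorem 4.1. For sufficiency, fix a small ε > 0.

*Parameters.* Let $\psi(v)=1-(1-\min(1,v))^d$, and put

$$t'=(1-\varepsilon)t,\qquad\beta=\psi(t'),\qquad\varphi=\max(\rho t',\beta/d),\qquad s=\min(1,\lambda t').$$

We have φ ≤ t′ ≤ β. The two hypotheses give $f_j\le1/\gamma$, as in the proof of Theorem 3.1, so the parameters are admissible.

If the lowest of the d scores of x is at most s, make the corresponding keyword its key. Let B(x) consist of the key and all keywords with score at most σ, for some σ ∈ [0, s]. If there is no key, B(x) is empty.

Then b = ψ(λt′). This lies in [β, λβ] because ψ is non-decreasing and concave with ψ(0) = 0. As σ goes from 0 to s, $\mathbb E|B(x)|/d$ moves continuously from b/d ≤ λφ to s ≥ λφ. Choose σ so that (6) holds.

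*Defense.* Run AS-KEY internally with these keys, and let F be the set of documents newly released at a new query.

- If |F| ≤ k, return F. Fill any spare places with previously released matches, in label order.
- If |F| > k, declare a *jam*. Give true answers to this query and to all later new queries.

Repeated queries keep their earlier answers.

*Privacy.* Until a jam, the answers are a fixed function of the internal transcript, and that transcript also determines when a jam occurs. An adversary against the internal algorithm can therefore simulate the defense up to the jam. The scores act as private coins of the internal algorithm, so Theorem 5.2 applies, with $\varepsilon_0=o(1)$. It suffices to show that a jam has probability o(1) in the reference experiment.

For each keyword, the number of matches with J(x) = 1 is Bin(K, φ), with mean at most (1 − ε)k. By Hoeffding's inequality, it exceeds (1 − ε/2)k with probability at most $e^{-\varepsilon^2tk/2}=o(1/L)$. A union bound covers all keywords.

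Any other newly released document was matched earlier without being released, and there are at most cK such documents. Before a new query, condition on all J(x), the match sets of earlier queries, and the keywords of released documents. This determines the query.

In its field, at least N − cK documents still have an undetermined keyword. They are assigned uniformly to the remaining places, at most K of which belong to this query. The probability that at least z = ⌈εk/2⌉ previously matched documents take these places is at most

$$\binom Kz\Big(\frac{cK}{N-cK}\Big)^z\le\Big(\frac{cK^2}{N-cK}\Big)^z=o(1/c).$$

A union bound over the queries shows that a jam has probability o(1). Hence the advantage is o(1).

*Recall.* Consider the first occurrence of a query q in a fixed workload. With probability $1-O(cK^2/N)$, no document matches both q and an earlier query. In that case F = {x ∈ $U_m$ : q ∈ B(x)}.

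The latter set has expected size φK. The number of matches of q with score at most s has mean at most Kt′ = (1 − ε)k. Both counts are sums of indicators with nonpositive pairwise covariances, so their variances are at most k.

Thus, with probability 1 − o(1), there is no jam, |F| = φK + o(k), and every match with score at most s is in the top k. Since all members of F have such scores, F ⊆ Res(q). Recall is therefore at least φ/t − o(1) ≥ (1 − ε)ρ − o(1).

*Coverage.* Suppose x has a key and x ∈ Res(κ(x)). We claim that x is recallable after every history. If it was released before any jam, it was returned then. Otherwise its key has not been answered before a jam. That key returns it either as a member of F or through a true answer.

Given that x ∈ $U_m$ has a key, the number of other matches of that key with score at most s has mean and variance at most (1 − ε)k. By Chebyshev's inequality, it is below k with probability 1 − o(1). Coverage is therefore at least b − o(1) ≥ ψ(t′) − o(1).

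All these estimates are uniform in m, the workload and the adversary. Letting ε tend to zero sufficiently slowly completes the proof. ∎

## 7. RELATED WORK

**Aggregate Estimation and Suppression:** Estimators based on query pools were developed in [1, 4, 12]. For structured databases, aggregates have been suppressed by inserting dummy tuples [5] and by generalizing values [8]. The closest work is [13]. We take from it the problem, the sampled-corpus example, the recall measure and the idea of making a small corpus imitate a large one. We know of no earlier matching bounds for this problem.

**Estimation under Deletions:** Kalemaj, Raskhodnikova and Varma [9] study property testing when input values are erased in response to queries. Blanc and Valiant [3] show that deleting repeated samples raises the cost of estimating the support size of a uniform distribution from about the square root of the domain size to nearly linear. Neither model requires hidden items to remain retrievable, which is the constraint behind our staircase.

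**Techniques:** MULTI-EST weights documents by inverse inclusion probability, following Horvitz and Thompson [7]. The scale $n^{1-1/j}$ is the classical threshold for j-fold collisions [11]. Matching low-order collision statistics is a known route to lower bounds for counting distinct elements [10]. Step 2 of Theorem 5.2 is an identical-until-bad argument [2].

## 8. CONCLUSIONS

For random regular corpora without overflow, we determined the asymptotic tradeoff among recall, coverage and leakage at budgets between consecutive collision thresholds. The parameters of AS-SIMPLE form the first corner of a staircase, and AS-KEY attains every step. With hidden independent scores and slowly growing pages, overflow scales the recall term of the tradeoff by k/K.

Our results do not cover budgets within a constant factor of a threshold, skewed keyword frequencies or multi-word queries, and we have not tested the algorithms on real corpora. The lower bound holds for all scoring functions. The best defense under correlated or partly public scores remains open.

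## REFERENCES

[1] Z. Bar-Yossef and M. Gurevich. Efficient search engine measurements. In *WWW*, 2007.

[2] M. Bellare and P. Rogaway. The security of triple encryption and a framework for code-based game-playing proofs. In *EUROCRYPT*, 2006.

[3] G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.

[4] A. Broder et al. Estimating corpus size via queries. In *CIKM*, 2006.

[5] A. Dasgupta, N. Zhang, G. Das, and S. Chaudhuri. Privacy preservation of aggregates in hidden databases: why and how? In *SIGMOD*, 2009.

[6] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 8(4), 1980.

[7] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 47, 1952.

[8] X. Jin, N. Zhang, A. Mone, and G. Das. Randomized generalization for aggregate suppression over hidden web databases. *PVLDB*, 4, 2011.

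[9] I. Kalemaj, S. Raskhodnikova, and N. Varma. Sublinear-time computation in the presence of online erasures. In *ITCS*, 2022.

[10] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39(3), 2009.

[11] K. Suzuki, D. Tonien, K. Kurosawa, and K. Toyota. Birthday paradox for multi-collisions. In *ICISC*, 2006.

[12] M. Zhang, N. Zhang, and G. Das. Mining a search engine's corpus: efficient yet unbiased sampling and aggregate estimation. In *SIGMOD*, 2011.

[13] M. Zhang, N. Zhang, and G. Das. Aggregate suppression for enterprise search engines. In *SIGMOD*, 2012.
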